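\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Exact conditions for posterior propriety in capture-recapture models with individual heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian estimates of animal abundance $N$ are often based on improper priors. Gopalaswamy and Delampady (2016) characterized posterior propriety for the model $M_0$, and gave a sufficient condition for the beta version of $M_h$ under gamma priors. We give necessary and sufficient conditions, for propriety and for every posterior moment, in the standard models of heterogeneity. For the beta model they hold under an arbitrary proper prior on the two shape parameters. For logit-normal, finite mixture, Dirichlet process and Pitman--Yor models, with or without occasion effects, we find the marginal likelihood of $N$ up to constant factors, which decides the question for every prior on $N$. Under $M_0$ each recapture adds one to the tail exponent. Under heterogeneity the exponent typically has a ceiling that no data can lift. For example, in the logit-normal model with logistic and half-Cauchy priors, $R$ recaptured animals give the exponent $1+(\sqrt{R^2+4R}-R)/2<2$. The uniform prior on $N$ then yields a proper posterior exactly when $R\ge1$, and never a finite mean.
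\end{abstract}

\section{Introduction}

Ecologists usually meet a posterior distribution through the output of a simulation. That output always has a mean and a standard deviation, even when the distribution it is meant to represent has neither, or does not exist. In abundance estimation these questions depend on the right tail of the posterior of the population size $N$, and they have to be settled mathematically.

\citet{link2013} warned that the discrete uniform prior ($\propto1$) on $N$ can give an improper posterior, and recommended the scale prior ($\propto1/N$). He drew on \citet{kahn1987}, who showed that in the binomial problem the tail is governed by the prior on small detection probabilities, and on the multinomial results of \citet{york1992}. \citet{gd2016} answered that the question should be examined in the likelihoods that ecologists use. For $M_0$, with a Beta$(a,b)$ prior and $r$ recaptures, they proved that the uniform prior gives a proper posterior if and only if $a+r>1$. For $M_h$, with Beta$(\alpha,\beta)$ capture probabilities and independent gamma priors of common scale on $\alpha$ and $\beta$, they bounded the marginal likelihood by $O(N^{-a})$, where $a$ is the shape parameter for $\alpha$. Hence $a>1$ suffices under the uniform prior, and $a>0$ under the scale prior. This is the closest earlier result to ours.

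Other work has treated noninformative priors in the model $M_t$, which has no heterogeneity \citep{wang2007,xu2014}. In any multinomial capture-recapture model, $N$ can be summed out in closed form under the uniform and scale priors \citep{fienberg1999,aleshin2021}. This shows that the scale prior gives a proper posterior whenever the other priors are proper, but under the uniform prior it leaves an integral whose convergence has to be decided. Recently \citet[Proposition~9]{huynh2026} found the exact posterior tail in a homogeneous time-to-detection model. We know of no exact tail results for the usual models of heterogeneity: the beta \citep{dorazio2003}, the logit-normal \citep{coull1999,king2016}, the finite mixture \citep{pledger2000} and the Dirichlet process mixture \citep{manrique2016}.

This study supplies them. We:
\begin{enumerate}
\item Replace the sufficient condition for the beta model by a necessary and sufficient one, valid for every proper prior on $(\alpha,\beta)$ and every moment of $N$.
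\item Determine the tail in the logit-normal $M_h$ and $M_{th}$ models, where each animal's capture count turns out to matter only up to a common cap.
\item Determine the tail in latent class $M_h$ and $M_{th}$ models, with finitely or infinitely many classes, including the logarithmic factors that decide borderline cases.
\item Draw the consequences for default priors and for data augmentation.
\end{enumerate}

\section{Methods}

\subsection{A common form for the likelihoods}

There are $K\ge2$ sampling occasions. Each animal independently receives a vector $\bp=(p_1,\dots,p_K)$ of capture probabilities from a distribution $F$. A history $\bh\in\{0,1\}^K$ then has probability
\[
P_F(\bh)=\int P(\bh|\bp)\,F(d\bp),\qquad P(\bh|\bp)=\prod_{k=1}^Kp_k^{h_k}(1-p_k)^{1-h_k}.
\]
This is the model $M_{th}$, and it is $M_h$ when $p_1=\dots=p_K$ \citep{otis1978}. Suppose that $n\ge1$ distinct animals are caught, with histories $\by_1,\dots,\by_n$. Let $y_i$ be the number of captures of animal $i$, and $r=\sum_i(y_i-1)$ the number of recaptures. The probability of being caught at all, and the conditional likelihood \citep{sanathanan1972}, are
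\[
Q=1-P_F(\mathbf 0),\qquad \ell=\prod_{i=1}^n\frac{P_F(\by_i)}{Q}\le1 .
\]
We give $F$ a proper prior under which $Q>0$, and write $\E$ for the prior expectation. Independently, $N$ has a possibly improper prior $\pi_2$. Its posterior is proportional to $\pi_2(N)m(N)$ on $N\ge n$, where
\begin{equation}\label{marg}
m(N)=\E[\ell\,\bin_N(Q)],\qquad \bin_N(q)=\binom Nn q^n(1-q)^{N-n}.
\end{equation}

\paragraph{Order notation.} An upper bound can establish propriety but not impropriety, so we need bounds on both sides. We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants may depend on the data and the prior, and statements about $m(N)$ refer to $N\to\infty$. Also $x_+=\max(x,0)$ and $(x)_j=x(x+1)\cdots(x+j-1)$.

If $m(N)\asymp g(N)$, then under \emph{any} prior $\pi_2$ with some mass on $N\ge n$, the posterior is proper with a finite $k$th moment if and only if $\sum_N\pi_2(N)N^kg(N)<\infty$. For $\pi_2(N)\propto N^{-\gamma}$, the relevant condition is
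\[
\mathrm C(t):\qquad \sum_{N\ge n}N^{t-1}m(N)<\infty
\]
with $t=k+1-\gamma$. Thus C(1) means propriety under the uniform prior, and equally a finite mean under the scale prior.

The following lemma transfers these questions from large $N$ to small $Q$. Part (a) is the negative binomial summation of \citet{fienberg1999} with a real exponent, and part (b) is a standard Abelian argument. Appendix~\ref{app0} proves both.

\medskip\noindent{\bf Lemma 1.} (a) For $t\ge0$, C$(t)$ holds if and only if $\E[\ell Q^{-t}]<\infty$. In particular C(0) always holds.

\noindent(b) Let $G(\epsilon)=\E[\ell;\,Q\le\epsilon]$. Suppose $G(\epsilon)\asymp\epsilon^\lambda\Lambda(\log(1/\epsilon))$ as $\epsilon\to0$, where $\lambda>0$ and either $\Lambda(u)\asymp u^\kappa$ for a real $\kappa$, or $\Lambda(u)\asymp\log u$. Then $m(N)\asymp N^{-\lambda}\Lambda(\log N)$.

\subsection{Establishing exact conditions for the beta model}

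Let $p_1=\dots=p_K\sim\mathrm{Beta}(\alpha,\beta)$. The mean capture probability is $\bar p=\alpha/(\alpha+\beta)$, and the correlation between occasions is $\rho=1/(1+\alpha+\beta)$. Let $f_K$ be the number of animals caught on every occasion.

\medskip\noindent{\bf Theorem 1 (for the beta $M_h$ model).} Let $(\alpha,\beta)$ have any proper prior on $(0,\infty)^2$, and let $t>0$.
\begin{enumerate}
\item[(a)] C$(t)$ holds if and only if $\E[\bar p^{\,-t}(\bar p+\rho)^r(1-\rho)^{n-f_K}]<\infty$.
\item[(b)] If $\alpha$ and $\beta$ are independent, C$(t)$ holds if and only if $\E[\alpha^{-t}]<\infty$ and $\E[\beta^{(t-r)_+}]<\infty$.
\item[(c)] If $\bar p$ and $\alpha+\beta$ are independent, C$(t)$ holds if and only if $\E[\bar p^{\,-t}]<\infty$.
\item[(d)] Let $\alpha$ and $\beta$ be independent, $a>0$ and $\E[\beta^a]<\infty$. Suppose $\alpha$ has a density $\pi(\alpha)$ such that $\alpha^{1-a}\pi(\alpha)$ is bounded and tends to $C_0>0$ as $\alpha\to0$. Then, with $S(\beta)=\sum_{j=0}^{K-1}(\beta+j)^{-1}$,
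\[
\lim_{N\to\infty}N^am(N)=\frac{C_0\Gamma(n+a)}{n!}\,
\E\Bigl[S(\beta)^{-n-a}\prod_{i=1}^n\frac{(y_i-1)!\,(\beta)_{K-y_i}}{(\beta)_K}\Bigr]\in(0,\infty).
\]
\end{enumerate}

\noindent{\bf Proof.} The main step is that $Q\asymp\bar p$ and $\ell\asymp(\bar p+\rho)^r(1-\rho)^{n-f_K}$, uniformly on $\bar p\le1/2$. The details are in Appendix~\ref{app1}.

\medskip
Part (d) covers independent gamma priors with any scales. So the condition $a>1$ of \citet{gd2016} is also necessary, for every data set.

\subsection{Establishing exact conditions for the logit-normal model}

Now let $\mathrm{logit}\,p_k=X+\eta_k$, where $X\sim\mathrm{Normal}(\mu,v)$ is the animal's random effect, $v\ge0$ is its variance, and $\eta=(\eta_1,\dots,\eta_K)$ holds the occasion effects. We take $\mu$, $v$ and $\eta$ to be independent, with proper priors of the following kinds.
\begin{itemize}
\item On $(-\infty,0]$, $\mu$ has a density $\asymp e^{c\mu}$ with $c>0$. A Beta$(c,b)$ prior on $e^\mu/(1+e^\mu)$ has this property. The uniform case, which is the standard logistic prior on $\mu$, has $c=1$.
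\item On some half-line $[v_0,\infty)$, $v$ has a density $\asymp v^{-w}e^{-dv}$ with $d\ge0$. Alternatively $v$ is bounded, and we put $d=\infty$. A half-Cauchy prior on $\sqrt v$ has $d=0$ and $w=3/2$. Inverse gamma priors on $v$ also have $d=0$, and half-normal priors on $\sqrt v$ have $0<d<\infty$.
\item $\E[e^{x|\eta|}]<\infty$ for all $x$, where $|\eta|=\sum_k|\eta_k|$. This allows normal priors, and $\eta=0$ gives $M_h$.
\end{itemize}
Put
\[
D=c+2d,\qquad T=\sum_{i=1}^ny_i(y_i-1).
\]
If $T\le D$, let $\tau=\infty$. If $T>D$, let $\tau\in(1,\max_iy_i)$ solve
\begin{equation}\label{tau}
\sum_{i=1}^n\min(y_i,\tau)\{\min(y_i,\tau)-1\}=D.
\end{equation}
The solution exists and is unique, because the left side increases continuously and strictly from $0$ to $T$ on $[1,\max_iy_i]$. Let $R_\tau$ be the number of animals with $y_i>\tau$.

\medskip\noindent{\bf Theorem 2 (for the logit-normal $M_h$ and $M_{th}$ models).} Under these priors, $m(N)\asymp N^{-\lambda}\Lambda(\log N)$, where
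\[
\lambda=c+\sum_{i=1}^n\{\min(y_i,\tau)-1\},\qquad
\Lambda(u)=\begin{cases}1&\text{if }T<D,\\[2pt] 1+\int_1^ux^{-w}\,dx&\text{if }T=D,\\[2pt] u^{1/2-w-R_\tau/2}&\text{if }T>D.\end{cases}
\]
Moreover $\lambda<2c+2d$ for every data set.

\medskip\noindent{\bf Proof.} We estimate $\ell$ along the lines $-\mu-v/2=u$, on which $Q\asymp e^{-u}$, and integrate along each line by Laplace's method. Equation (\ref{tau}) locates the maximum. The details are in Appendix~\ref{app2}.

\medskip
The case $v=0$, $\eta=0$ is $M_0$. There $\lambda=c+r$, which recovers the first theorem of \citet{gd2016}.

\subsection{Establishing exact conditions for latent class models}

Finally let $F$ put random weights on vectors $\bp_1,\bp_2,\dots$, which are drawn independently of each other and of the weights from a distribution $H$. For $M_h$, $H$ is the law of $p_1=\dots=p_K\sim\mathrm{Beta}(a,b)$, and we put $A=a$. For $M_{th}$, the coordinates are independent with $p_k\sim\mathrm{Beta}(a_k,b_k)$, and we put $A=\sum_ka_k$.

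\medskip\noindent{\bf Theorem 3 (for the latent class $M_h$ and $M_{th}$ models).}
\begin{enumerate}
\item[(a)] With $J\ge2$ classes and Dirichlet$(\delta,\dots,\delta)$ weights, $m(N)\asymp N^{-\lambda}(\log N)^\kappa$, where
\begin{align*}
\lambda&=\min\{A+(J-1)\delta,\ (J-1)A+\delta,\ JA+r\},\\
\kappa&=(J-2)\one\{\delta=A\}+\one\{\delta=A+r\}.
\end{align*}
\item[(b)] If $F$ is a Pitman--Yor process with discount $0\le\sigma<1$, concentration $\theta>-\sigma$ and base distribution $H$, then $m(N)\asymp N^{-(A+\theta+\sigma)}$. The Dirichlet process is the case $\sigma=0$.
\item[(c)] Let $F$ be a Dirichlet process whose concentration $\theta$ has a proper prior with density $\asymp\theta^{a_0-1}$ on $(0,1]$, such as a gamma prior with shape $a_0$. Then
\[
m(N)\asymp N^{-A}(\log N)^{-a_0-\one\{r\ge1\}}.
\]
\end{enumerate}

\noindent{\bf Proof.} Summing over the class memberships of all $N$ animals expresses $m(N)$ through convolutions of sequences of power order. These are estimated in Appendix~\ref{app3}.

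\section{Conclusions}

In $M_0$, a large $N$ forces every capture probability to be of order $1/N$, so each recapture costs a factor $1/N$. A heterogeneous population has another way to be large. It can consist of many nearly uncatchable animals together with a few that are easily caught and account for the recaptures. This arrangement is penalized by the prior alone. The exponent is therefore equal to $a$ in Theorem~1(d), less than $2c+2d$ in Theorem~2, at most $A+(J-1)\delta$ in Theorem~3(a), and free of the data in Theorem~3(b) and (c).

Consider the logit-normal model with $c=1$ and $d=0$, and let $R$ be the number of animals caught more than once. If $R=0$, then $m(N)\asymp1/N$. If $R\ge1$, then $\tau<2$ and (\ref{tau}) reads $R\tau(\tau-1)=1$. The exponent is then
\[
\lambda_R=1+\tfrac12\bigl(\sqrt{R^2+4R}-R\bigr).
\]
One recaptured animal raises it from $1$ to $(1+\sqrt5)/2$, and all further data leave it below $2$.

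The table collects the results for $M_0$ and $M_h$ under common default priors, for any data with $r\ge1$. The capture probability in $M_0$, the base distribution $H$ and the finite mixture weights are uniform. In the beta model, $\alpha$ and $\beta$ are independent exponentials. In the logit-normal model, $\mu$ is standard logistic and $\sqrt v$ is half-Cauchy.

\begin{center}\small
\begin{tabular}{llll}
\hline
&&\multicolumn{2}{c}{Uniform prior on $N$}\\
Model&Order of $m(N)$&Proper&Finite mean\\
\hline
$M_0$&$N^{-1-r}$&yes&iff $r\ge2$\\
Beta&$N^{-1}$&no&--\\
Logit-normal&$N^{-\lambda_R}(\log N)^{-1-R/2}$&yes&no\\
$J\ge2$ classes&$N^{-J}(\log N)^{J-2}$&yes&iff $J\ge3$\\
Dirichlet process, $\theta$ fixed&$N^{-1-\theta}$&yes&iff $\theta>1$\\
Dirichlet process, $\theta$ gamma&$N^{-1}(\log N)^{-1-a_0}$&yes&no\\
\hline
\end{tabular}
\end{center}

Under the scale prior all these posteriors are proper, and the last two columns say instead whether the mean and the variance are finite. In four of the heterogeneous cases (beta, logit-normal, two classes, and the Dirichlet process with random $\theta$), the scale prior gives no finite posterior standard deviation for any data set.

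\section{Discussion}

\citet{gd2016} argued that propriety should be checked in the model actually fitted. The variety of exponents above supports this. Our results also qualify some of the conclusions drawn on each side of the exchange.

\begin{enumerate}
\item \citet{gd2016} suggested that very little data secures propriety in both $M_0$ and $M_h$. In their version of $M_h$ with the uniform prior, the data play no part: when $a\le1$ the posterior is improper however many animals are recaptured. A single recapture is decisive in the default logit-normal model.

\item The scale prior recommended by \citet{link2013} secures propriety, but it need not give a finite mean or variance. Posterior quantiles are then the appropriate summaries. Moments can also be restored through the prior on $F$. In the logit-normal model $Q\ge\frac12e^{-|\eta|}e^\mu/(1+e^\mu)$. So, by Lemma~1(a), a normal prior on $\mu$ gives C$(t)$ for all $t$, whatever the proper prior on $v$. A Student prior on $\mu$ has the opposite effect when $d=0$. Its density exceeds a multiple of $e^{-|\mu|/2}$, for which Theorem~2 gives $\lambda<1$, so the uniform prior on $N$ gives an improper posterior for every data set.

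\item Data augmentation with a uniform inclusion probability truncates the uniform prior at a bound $M$. If $m(N)\asymp N^{-\lambda}(\log N)^\kappa$, direct summation shows that the truncated posterior mean has order $M$ when $\lambda<1$, and order $M^{2-\lambda}(\log M)^\kappa$ when $1<\lambda<2$. A mean that grows without limit in $M$ is therefore not evidence of impropriety. The default logit-normal model behaves in this way although its posterior is proper.
\end{enumerate}

Our theorems hold the data fixed as $N\to\infty$. The constants may be very small for a large data set, so the tail may lie far beyond the region that a simulation visits. We have not treated behavioural response, spatial models, or improper priors on $F$.

\clearpage
\section{Appendices}

\subsection{Proof of Lemma 1}\label{app0}

(a) We have $N^{t-1}\binom Nn\asymp\Gamma(N+t)/(N-n)!$ on $N\ge n$, and
\[
\sum_{z\ge0}\frac{\Gamma(z+n+t)}{z!}(1-q)^z=\Gamma(n+t)\,q^{-n-t}.
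\]
Hence $\sum_NN^{t-1}\bin_N(q)\asymp q^{-t}$ uniformly on $0<q\le1$. Apply Tonelli's theorem to (\ref{marg}).

(b) Keeping one term in the binomial expansion of $\{q/2+(1-q)\}^N$ gives
\begin{equation}\label{binbound}
\bin_N(q)\le2^n(1-q/2)^N\le2^ne^{-Nq/2}.
\end{equation}
The hypothesis and the bound $G\le1$ imply that, for all small $\epsilon$ and all $x\ge1$,
\begin{equation}\label{potter}
G(x\epsilon)\lesssim x^{\lambda+1}G(\epsilon).
\end{equation}
So $m(N)\le2^n\sum_{j\ge1}e^{-(j-1)/2}G(j/N)\lesssim G(1/N)$.

Since $\lambda>0$, there is an $x_0\in(0,1)$ with $G(x_0\epsilon)\le G(\epsilon)/2$ for all small $\epsilon$. On $x_0/N<q\le1/N$ we have $\bin_N(q)\gtrsim1$. Therefore $m(N)\gtrsim G(1/N)-G(x_0/N)\ge G(1/N)/2$. \eop

\subsection{Proof of Theorem 1, for the beta model}\label{app1}

(a) A history $\bh$ with $j$ captures has probability $(\alpha)_j(\beta)_{K-j}/(\alpha+\beta)_K$. For $1\le j\le K$ we have $(x)_j\asymp x(1+x)^{j-1}$ uniformly in $x>0$. On $\bar p\le1/2$ we also have $\beta\asymp\alpha+\beta$. Uniformly on that set, for $j\ge1$,
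\[
P_F(\bh)\asymp\bar p\,\Bigl(\frac{1+\alpha}{1+\alpha+\beta}\Bigr)^{j-1}(1-\rho)^{\one\{j<K\}}.
\]
For all $(\alpha,\beta)$ we have $\bar p\le Q\le K\bar p$ and
\begin{equation}\label{ratio}
\frac{1+\alpha}{1+\alpha+\beta}=\rho+\bar p(1-\rho)\asymp\bar p+\rho .
\end{equation}
Thus $\ell Q^{-t}\asymp Z:=\bar p^{\,-t}(\bar p+\rho)^r(1-\rho)^{n-f_K}$ on $\bar p\le1/2$. Both sides are bounded on $\bar p>1/2$, so Lemma~1(a) gives the claim.

(b) By (\ref{ratio}),
\[
Z\lesssim\Bigl(\frac{1+\alpha}{\alpha}\Bigr)^t\Bigl(\frac{1+\alpha+\beta}{1+\alpha}\Bigr)^{t-r}\le(1+1/\alpha)^t(1+\beta)^{(t-r)_+},
\]
which proves sufficiency. For necessity, confine $\beta$ to a compact subset of $(0,\infty)$ with positive prior probability. There $Z\asymp\alpha^{-t}$ for $\alpha\le1$. Confining $\alpha$ in the same way gives $Z\asymp\beta^{t-r}$ for $\beta\ge1$. By independence, $\E[Z]<\infty$ forces both moments to be finite.

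(c) We have $\bar p^{\,-t}\rho^r(1-\rho)^n\le Z\le2^r\bar p^{\,-t}$, and $\rho\in(0,1)$ is independent of $\bar p$.

(d) On $\alpha>\beta$ we have $Q>1/2$, so by (\ref{binbound}) this set contributes at most $2^ne^{-N/4}$ to $m(N)$. On its complement put $\alpha=x/N$. The contribution to $N^am(N)$ is the expectation over $\beta$ of
\[
\int_0^{N\beta}N^{a-1}\pi(x/N)\,\ell\,\bin_N(Q)\,dx .
\]
Here $Q\ge\alpha/(2\beta)$, so the integrand is at most a constant times $x^{a-1}e^{-x/(4\beta)}$. This bound is integrable in $(x,\beta)$ because $\E[\beta^a]<\infty$. For fixed $x$ and $\beta$,
\[
NP_F(\by_i)\to x\,\frac{(y_i-1)!\,(\beta)_{K-y_i}}{(\beta)_K},\qquad(1-Q)^{N-n}\to e^{-xS(\beta)},
\]
while $N^{a-1}\pi(x/N)\to C_0x^{a-1}$ and $N^{-n}\binom Nn\to1/n!$. Dominated convergence and the gamma integral give the stated limit. It is positive, and it is finite by the domination. \eop

\subsection{Proof of Theorem 2, for the logit-normal model}\label{app2}

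Put $\xi_i=\min(y_i,\tau)$, so that
\begin{equation}\label{xi}
\lambda=c+\sum_i(\xi_i-1),\qquad\sum_i\xi_i(\xi_i-1)=\min(T,D).
\end{equation}
If some $\xi_i>1$, then $\sum_i(\xi_i-1)<\sum_i\xi_i(\xi_i-1)\le D$. Otherwise $\sum_i(\xi_i-1)=0<D$. In both cases $\lambda<c+D=2c+2d$.

By Lemma~1(b), it remains to show that $G(\epsilon)\asymp\epsilon^\lambda\Lambda(\log(1/\epsilon))$. We take $\eta=0$ until Step~6. Write $s=-\mu$, and let $\Phi$ be the standard normal distribution function.

\paragraph{Step 1: the region $s<v$ is negligible.} Always $Q\ge\frac12\Pr(X>0)$, where the probability is for given $(\mu,v)$. So $Q\ge1/4$ if $s<0$. If $0\le s<v$, then $Q\ge\frac12\Phi(-s/\sqrt v)\ge\frac12\Phi(-\sqrt s)$. In this region, $Q\le\epsilon$ therefore forces
\[
v>s\ge(2-o(1))\log(1/\epsilon).
\]
This event has prior probability at most $\epsilon^{2c+2d-o(1)}$, and probability zero for small $\epsilon$ if $v$ is bounded. It is negligible because $\lambda<2c+2d$.

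\paragraph{Step 2: cell probabilities on $s\ge v$.} Let $v>0$, $\zeta=s/v\ge1$ and $u=s-v/2$. Write $\E_X$ for expectation over $X$ given $(\mu,v)$. For a history $\bh$ with $j\ge1$ captures, $P_F(\bh)=\E_X[e^{jX}(1+e^X)^{-K}]$. Hence
\[
2^{-K}I_j\le P_F(\bh)\le I_j+\Phi(-\zeta\sqrt v),
\]
where
\[
I_j=\E_X[e^{jX};X\le0]=e^{-js+j^2v/2}\,\Phi\bigl((\zeta-j)\sqrt v\bigr).
\]
Define
\[
\varphi_j=\max_{0\le\xi\le j}\bigl(\xi s-\xi^2v/2\bigr)=\frac v2\bigl\{\zeta^2-(\zeta-j)_+^2\bigr\}.
\]
Mills' estimate, $\Phi(-x)\asymp e^{-x^2/2}/(1+x)$ on $x\ge0$, gives $I_j\asymp e^{-\varphi_j}/\{1+\sqrt v\,(j-\zeta)_+\}$. It also gives $\Phi(-\zeta\sqrt v)\lesssim I_j$, since $\varphi_j\le v\zeta^2/2$ and $(j-\zeta)_+\le K\zeta$. Next, $Q\asymp\E_X[e^X/(1+e^X)]$, and this expectation lies between $I_1/2$ and $I_1+\Phi(-\zeta\sqrt v)$. As $\varphi_1=u$, we have uniformly on $s\ge v$
\begin{equation}\label{cells}
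P_F(\bh)\asymp\frac{e^{-\varphi_j}}{1+\sqrt v\,(j-\zeta)_+},\qquad Q\asymp e^{-u}.
\end{equation}
At $v=0$ these relations hold directly, with $\varphi_j=js$ and the denominator read as $1$.

\paragraph{Step 3: reduction to one integral.} In the coordinates $(u,v)$, the region $s\ge v$ is $0\le v\le2u$. Let $\Pi$ be the prior of $v$, and put
\[
W(u)=\int_{[0,2u]}\ell\,e^{-c(u+v/2)}\,\Pi(dv).
\]
By (\ref{cells}), the contribution of this region to $G(\epsilon)$ lies between constant multiples of the two integrals $\int_{\log(1/\epsilon)\pm C}^\infty W(u)\,du$, for some constant $C$. It therefore suffices to prove
\begin{equation}\label{W}
W(u)\asymp e^{-\lambda u}\Lambda(u)\qquad(u\to\infty).
\end{equation}
Put
\[
\Delta_i=\varphi_{y_i}-(\xi_is-\xi_i^2v/2)=\frac v2\bigl\{(\zeta-\xi_i)^2-(\zeta-y_i)_+^2\bigr\},\qquad
\Omega=\prod_{i=1}^n\frac1{1+\sqrt v\,(y_i-\zeta)_+}.
\]
Then $\Delta_i\ge0$ and $\Omega\le1$, with $\Delta_i=0$ and $\Omega=1$ at $v=0$. Since $\xi s-\xi^2v/2=\xi u-\xi(\xi-1)v/2$, relations (\ref{xi}) and (\ref{cells}) yield
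\begin{equation}\label{W2}
W(u)\asymp e^{-\lambda u}\int_{[0,2u]}\Omega\,e^{-\sum_i\Delta_i}\,e^{(\min(T,D)-c)v/2}\,\Pi(dv).
\end{equation}

\paragraph{Step 4: the case $T\le D$.} Here $\xi_i=y_i$. If $0<v\le u/K$, then $\zeta\ge K$, so that $\Omega=1$ and every $\Delta_i=0$. The integral in (\ref{W2}) thus lies between $L(u/K)$ and $L(2u)$, where
\[
L(x)=\int_{[0,x]}e^{(T-c)v/2}\,\Pi(dv).
\]
If $v$ is bounded, then $L(x)\asymp1$ as $x\to\infty$. Otherwise $e^{(T-c)v/2}\Pi(dv)\asymp v^{-w}e^{(T-D)v/2}dv$ for large $v$. In each case $L(u/K)\asymp L(2u)\asymp\Lambda(u)$, which proves (\ref{W}).

\paragraph{Step 5: the case $T>D$.} The last exponential in (\ref{W2}) is now $e^{dv}$. Put $x=v/u\in[0,2]$, so that $\zeta=1/x+1/2$ and $\sum_i\Delta_i=u\Psi(x)$, with
\[
\Psi(x)=\sum_{i=1}^n\Bigl[\max_{0\le\xi\le y_i}\{\xi-\xi(\xi-1)x/2\}-\xi_i+\xi_i(\xi_i-1)x/2\Bigr].
\]
This function is nonnegative, and it is convex because it is a sum of maxima of affine functions. The value $\zeta=\tau$ corresponds to $x_*=1/(\tau-1/2)\in(0,2)$. Choose a closed interval $I\subset(0,2)$, with $x_*$ in its interior, on which $\zeta<\min\{y_i:y_i>\tau\}$.

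On $I$, each of the $R_\tau\ge1$ animals with $y_i>\tau$ contributes $(x/2)(\zeta-\tau)^2$ to $\Psi$. Each other animal contributes $(x/2)(y_i-\zeta)_+^2\le(x/2)(\zeta-\tau)^2$. So $\Psi(x)\asymp(x-x_*)^2$ on $I$. By convexity, $\Psi$ is bounded below by a positive constant off $I$. Since $\int_{[0,2u]}e^{dv}\Pi(dv)$ grows at most polynomially, the part of the integral in (\ref{W2}) with $x\notin I$ is exponentially small in $u$.

On $I$ we have $e^{dv}\Pi(dv)\asymp u^{1-w}dx$ and $\Omega\lesssim u^{-R_\tau/2}$. If $|x-x_*|\le u^{-1/2}$, then also $\Omega\gtrsim u^{-R_\tau/2}$, because $\sqrt v\,(y_i-\zeta)_+\le\sqrt v\,|\tau-\zeta|\lesssim1$ whenever $y_i\le\tau$. The integral of $e^{-u\Psi(x)}$ has order $u^{-1/2}$ both over $I$ and over this smaller interval. Hence the integral in (\ref{W2}) has order $u^{1-w}u^{-R_\tau/2}u^{-1/2}=\Lambda(u)$, which proves (\ref{W}).

\paragraph{Step 6: occasion effects.} Both $\log p$ and $\log(1-p)$ are $1$-Lipschitz functions of $\mathrm{logit}\,p$. Introducing $\eta$ therefore multiplies each $P_F(\bh)$, and hence $Q=\sum_{\bh\ne\mathbf 0}P_F(\bh)$, by a factor between $e^{-|\eta|}$ and $e^{|\eta|}$. If $G_0$ denotes $G$ for $\eta=0$, then
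\[
\E\bigl[e^{-2n|\eta|}G_0(e^{-|\eta|}\epsilon)\bigr]\le G(\epsilon)\le\E\bigl[e^{2n|\eta|}G_0(e^{|\eta|}\epsilon)\bigr].
\]
The right side is $\lesssim G_0(\epsilon)$, by (\ref{potter}) for $G_0$ and the exponential moments of $|\eta|$. Restricting $\eta$ to a bounded set of positive probability shows that the left side is $\gtrsim G_0(\epsilon)$. \eop

\subsection{Proof of Theorem 3, for the latent class models}\label{app3}

We use $\Gamma(z+x)/\Gamma(z)\asymp z^x$ as $z\to\infty$, which holds uniformly for bounded $x$, and two further facts.

\medskip\noindent(i) \emph{The likelihood of one class.} For $B\subseteq\{1,\dots,n\}$ let $r_B=\sum_{i\in B}(y_i-1)$. A class that contains the captured animals in $B$ and $z$ uncaptured animals contributes
\begin{equation}\label{class}
h_B(z)=\int P(\mathbf 0|\bp)^z\prod_{i\in B}P(\by_i|\bp)\,H(d\bp)\asymp(1+z)^{-A-|B|-r_B}\qquad(z\ge0).
\end{equation}
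Indeed, for $M_h$ the integral is $\mathrm B(a+j,\,b+K(|B|+z)-j)/\mathrm B(a,b)$, where $\mathrm B$ is the beta function and $j=|B|+r_B$. For $M_{th}$ it is $\prod_k\mathrm B(a_k+j_k,\,b_k+|B|+z-j_k)/\mathrm B(a_k,b_k)$, where $j_k$ counts the captures in $B$ on occasion $k$, so that $\sum_kj_k=|B|+r_B$.

\medskip\noindent(ii) \emph{Convolutions.} Let $g_l(z)\asymp(1+z)^{\nu_l-1}$ on the integers $z\ge0$, for $l=1,\dots,J$. Let $\nu^*=\max_l\nu_l$, and let $j_0$ be the number of $l$ with $\nu_l=0$. Then, as $z\to\infty$,
\begin{equation}\label{conv}
(g_1*\dots*g_J)(z)\asymp
\begin{cases}
z^{\nu^*-1}&\text{if }\nu^*<0,\\
z^{-1}(\log z)^{j_0-1}&\text{if }\nu^*=0,\\
z^{\sum_l(\nu_l)_+-1}(\log z)^{j_0}&\text{if }\nu^*>0.
\end{cases}
\end{equation}
To see this, put $S_l(z)=\sum_{x\le z}g_l(x)$. It has order $z^{\nu_l}$, $\log z$ or $1$ according as $\nu_l$ is positive, zero or negative. Whenever $z_1+\dots+z_J=z$, some $z_l$ is at least $z/J$. The convolution is therefore $\lesssim\sum_lz^{\nu_l-1}\prod_{l'\ne l}S_{l'}(z)$. Restricting to $z_{l'}\le z/J$ for all $l'\ne l$ bounds it below by a multiple of the $l$th term. Taking the largest term gives (\ref{conv}).

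\paragraph{Part (a).} A given assignment of the $N$ animals to classes, with class sizes $n_1,\dots,n_J$, has prior probability $\prod_l(\delta)_{n_l}/(J\delta)_N$. Summing over the assignments of the uncaptured animals gives
\[
m(N)=\frac{N!}{n!\,(J\delta)_N}\sum_{(B_1,\dots,B_J)}(g_{B_1}*\dots*g_{B_J})(N-n),\qquad g_B(z)=\frac{(\delta)_{|B|+z}}{z!}\,h_B(z).
\]
The sum runs over the $J^n$ assignments of the captured animals, and the factor in front has order $N^{1-J\delta}$. Put $\nu=\delta-A$. By (\ref{class}), fact (ii) applies with $\nu_l=\nu-r_{B_l}$. It remains to find the largest of finitely many terms.

If $\nu<0$, the largest value of $\nu^*$ is $\nu$, attained by leaving some $B_l$ empty. This gives $\lambda=J\delta-\nu=A+(J-1)\delta$ and $\kappa=0$.

If $\nu=0$, the largest term has $\nu^*=0$, with $j_0=J-1$ when $r\ge1$ and $j_0=J$ when $r=0$. This gives $\lambda=JA$ and $\kappa=J-2+\one\{r=0\}$.

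If $\nu>0$, then
\[
\sum_l(\nu_l)_+=J\nu-\sum_l\min(r_{B_l},\nu)\le J\nu-\min(r,\nu).
\]
The bound is positive, and it is attained by putting all captured animals in one class. So $\lambda=JA+\min(r,\delta-A)$. Suppose a maximizing assignment has some $\nu_l=0$. Then $r_{B_l}=\nu$, and equality above forces all other $r_{B_{l'}}$ to vanish, so that $r=\nu$ and $j_0=1$. Conversely, if $r=\nu$, the one-class assignment has $j_0=1$. Thus $\kappa=\one\{\delta=A+r\}$.

The three cases agree with the formulas in the theorem.

\paragraph{Part (b).} We prove more, namely that for fixed $\sigma$ and $\theta_1$,
\begin{equation}\label{unif}
m(N)\asymp N^{-(A+\theta+\sigma)}(\theta+\sigma+N^{-r})\quad\text{uniformly in }-\sigma<\theta\le\theta_1.
\end{equation}
Under the Pitman--Yor process, a given partition of the $N$ animals into $k$ classes of sizes $n_1,\dots,n_k$ has probability
\[
\frac{\prod_{i=1}^{k-1}(\theta+i\sigma)}{(\theta+1)_{N-1}}\prod_{l=1}^k(1-\sigma)_{n_l-1}
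\]
\citep{pitman1995}, and the classes receive independent draws from $H$. Put $\omega=1+\sigma+A$. For nonempty $B$, define
\begin{align*}
g_B(z)&=\frac{(1-\sigma)_{|B|+z-1}}{z!}\,h_B(z)\asymp(1+z)^{-\omega-r_B}&&(z\ge0),\\
g_0(z)&=\frac{(1-\sigma)_{z-1}}{z!}\,h_\emptyset(z)\asymp z^{-\omega}&&(z\ge1),
\end{align*}
with $g_0(0)=0$. Suppose the captured animals occupy $k$ classes and the uncaptured animals form $j$ further classes. Summing over all partitions gives
\begin{equation}\label{py}
m(N)=\frac{N!}{n!\,(\theta+1)_{N-1}}\sum_{\{B_1,\dots,B_k\}}\ \prod_{i=1}^{k-1}(\theta+i\sigma)\;(\psi_k*g_{B_1}*\dots*g_{B_k})(N-n),
\end{equation}
where the sum is over the partitions of $\{1,\dots,n\}$, and
\[
\psi_k(z)=\sum_{j\ge0}\frac1{j!}\prod_{i=k}^{k+j-1}(\theta+i\sigma)\;g_0^{*j}(z).
\]
Here $g_0^{*0}$ is the unit mass at zero, so $\psi_k(0)=1$. We claim that, uniformly in $\theta$,
\begin{equation}\label{psi}
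\psi_k(z)\asymp(\theta+k\sigma)z^{-\omega}\qquad(z\ge1).
\end{equation}
This is an instance of the principle that one summand dominates a heavy-tailed sum \citep{chover1973}. We prove it directly in order to obtain the uniformity.

The term $j=1$ gives the lower bound. For the upper bound let $U=\sum_zg_0(z)<\infty$. Then $\sigma U<1$. This is trivial for $\sigma=0$. For $\sigma>0$ it follows from $\sum_{z\ge1}\sigma(1-\sigma)_{z-1}/z!=1$ and $h_\emptyset(z)<1$. Among $j$ integers with sum $z$, one is at least $z/j$, so
\[
g_0^{*j}(z)\le jU^{j-1}\max_{x\ge z/j}g_0(x)\lesssim j^{1+\omega}U^{j-1}z^{-\omega}.
\]
Consequently
\[
\psi_k(z)\lesssim(\theta+k\sigma)z^{-\omega}\sum_{j\ge1}\frac{j^{1+\omega}U^{j-1}}{j!}\prod_{i=k+1}^{k+j-1}(\theta_1+i\sigma).
\]
The ratio of successive terms tends to $\sigma U<1$, so the series converges and (\ref{psi}) follows.

Now split $\psi_k$ into its unit mass at zero and the remainder, and apply the first case of (\ref{conv}) to each piece, shifting the index of the remainder by one. The term of (\ref{py}) with $k=1$ has order $N^{-\omega-r}+(\theta+\sigma)N^{-\omega}$. Every term with $k\ge2$ contains the factor $\theta+\sigma$ and is $\lesssim(\theta+\sigma)N^{-\omega}$. The factor in front of the sum has order $N^{1-\theta}$, uniformly because $\theta+1>1-\sigma>0$. This proves (\ref{unif}), and hence (b).

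\paragraph{Part (c).} Let $\sigma=0$, and write $m_\theta$ and $\E_\theta$ for the marginal likelihood and the expectation given $\theta$. By (\ref{unif}), the values $\theta\le1$ contribute to $m(N)$ an amount of order
\[
N^{-A}\int_0^1\theta^{a_0-1}(\theta+N^{-r})N^{-\theta}\,d\theta\asymp N^{-A}\bigl\{(\log N)^{-a_0-1}+N^{-r}(\log N)^{-a_0}\bigr\}.
\]
This is the order claimed. It remains to show that $m_\theta(N)\lesssim N^{-A-1/2}$ uniformly in $\theta>1$. We use an elementary case of the convex ordering of Dirichlet means \citep{letac2018}.

Let $j=\lceil\theta\rceil$ and $\theta'=\theta/j\in(1/2,1]$. A Dirichlet process is a normalized gamma process \citep{ferguson1973}. It follows that $F$ has the law of $\sum_{l=1}^jV_lF_l$, where the $F_l$ are independent Dirichlet processes with concentration $\theta'$ and base $H$, and $(V_l)$ is an independent Dirichlet$(\theta',\dots,\theta')$ vector. Since $Q$ is linear in $F$, (\ref{binbound}) and Jensen's inequality give
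\[
m_\theta(N)\le2^n\E_\theta(1-Q/2)^N\le2^n\E_{\theta'}(1-Q/2)^N=2^n\sum_{z=0}^N\binom Nz2^{-N}\E_{\theta'}(1-Q)^z .
\]
The partition formula, applied to $z$ uncaptured animals, gives $\E_{\theta'}(1-Q)^z=z!\,\psi_0(z)/(\theta')_z$, with $\psi_0$ evaluated at $\theta'$. When $\sigma=0$, $\psi_k$ does not depend on $k$. So (\ref{psi}) yields $\E_{\theta'}(1-Q)^z\lesssim(1+z)^{-A-1/2}$, uniformly in $\theta'\in(1/2,1]$. The terms with $z<N/4$ have exponentially small total binomial weight. Hence $m_\theta(N)\lesssim N^{-A-1/2}$, as required. \eop

\end{document}
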